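# A Sharp Solvability Threshold for Linear Complementarity Problems over Randomly Rotated Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear complementarity problem with an arbitrary $n\times n$ matrix $M$ over a uniformly rotated closed convex cone. Let $\delta n$ be the statistical dimension of the cone, with $\delta$ bounded away from $0$ and $1$, and let $J=\omega(M+\omega I)^{-1}$. Solvability is governed by whether some $\omega>0$ satisfies $\operatorname{tr}(J^TJ)<\operatorname{tr}J=(1-\delta)n$. For almost every constant term, the following hold with high probability. (a) If the condition holds with a margin proportional to $n$ and $\|J\|=o(\sqrt n/\log n)$, there is exactly one solution. (b) If it fails with such a margin, even after low-rank changes of $M$, there is no solution, provided that the mean Gaussian projection onto the cone has length of order $\sqrt n$, as it does for orthants. (c) In case (a), for products of lines and half-lines, a pivoting method with $O(n^2)$ expected pivots finds the solution. No monotonicity or $P_0$ assumption is made. For the orthant with Gaussian data, we obtain an explicit threshold.

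**Key words.** Linear complementarity problems – mixed complementarity problems – phase transition – statistical dimension – pivoting methods

## 1. Introduction

Linearization methods for nonlinear mixed complementarity problems solve one linear complementarity problem (LCP) per iteration. Ferris, Kanzow and Munson [7] reported that this subproblem often has no solution. To deal with that event, they added a projected gradient step for a smooth merit function, whose stationary points are solutions under a $P_0$ condition. Their work raises a basic question: outside the classical matrix classes, what decides whether the subproblem is solvable?

The worst case has no simple answer. Unique solvability for all constant terms characterizes the $P$-matrices [17], and deciding solvability is NP-complete [5]. The average-case analyses of the 1980s [11,20] used sign symmetry to count complementary cones and pivots, but such counts do not give the probability that a solution exists. Sharp thresholds are known for random convex feasibility problems; see [1] and, recently, [12]. A general LCP is not convex.

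For Gaussian perturbations of the identity, Bunin [3] predicted a transition by nonrigorous methods in the setting of Lotka–Volterra equilibria. The rigorous treatments of that model in [6,8] assume a positive definite symmetric part. For symmetric Gaussian matrices, the copositivity threshold follows from [13].

This paper gives a criterion that applies to arbitrary matrices once the cone is placed in random position. Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $K^*$. The problem $\mathrm{LCP}(M,q,K)$ asks for a vector $x$ with

$$x\in K,\qquad w:=Mx+q\in K^*,\qquad x^Tw=0 .$$

We fix $M$, $q$ and $K$, draw a Haar distributed orthogonal matrix $U$, and consider $\mathrm{LCP}(M,q,UK)$. This is equivalent to $\mathrm{LCP}(U^TMU,U^Tq,K)$.

The cone enters through two numbers. With $\Pi_K$ the projection onto $K$ and $g$ a standard Gaussian vector, they are

$$\delta:=\tfrac1n\,\mathbb E\|\Pi_Kg\|^2,\qquad \kappa:=\tfrac1n\,\|\mathbb E\,\Pi_Kg\|^2 .$$

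If $K$ is a product of $m$ half-lines and $n-m$ lines, then $\delta=1-m/(2n)$ and $\kappa=m/(2\pi n)$. Write $\tau(A):=\operatorname{tr}(A)/n$. Our criterion is that, for some $\omega>0$, the resolvent $J:=\omega(M+\omega I)^{-1}$ satisfies

$$\tau(J^TJ)<\tau(J)=1-\delta . \tag{1}$$

To interpret it, note that $J+J^T-2J^TJ=J^T(M+M^T)J/\omega$. Monotonicity requires this matrix to be positive semidefinite. Condition (1) requires only that its trace be positive, at a value of $\omega$ selected by the cone.

Section 2 establishes a counting identity. Section 3 shows that (1), with a margin and a mild bound on $\|J\|$, yields exactly one solution with high probability, for almost every $q$ and for $\delta$ bounded away from $0$ and $1$. Section 4 proves the converse, up to a margin and a low-rank change of $M$, when $\kappa$ is bounded away from zero. Section 5 gives a pivoting method for products of lines and half-lines.

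Section 6 computes two thresholds. For $M=I+\sigma W$, where $W$ is Gaussian with entry variance $1/n$ and correlation $\rho$ between opposite off-diagonal entries, and for Gaussian $q$, the threshold is $\sigma(1+\rho)\sqrt\delta=1$. For the orthant this is the value found in [3]. The model of [3] has a constant vector $q$, however, and is not covered here. We also make no claim about sparse or otherwise structured problems.

We use the following notation. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $|A|_2:=\tau(A^TA)^{1/2}$. The orthogonal projector onto a subspace $V$ is $P_V$. Throughout, $n\ge2$. Concentration of Lipschitz functions on Gaussian space and on spheres, and the Hanson–Wright inequality, are used in their standard forms [22].

## 2. Equation Reformulation and Counting

Write $y=x-w$. By Moreau's decomposition, the solutions of $\mathrm{LCP}(M,q,UK)$ correspond bijectively to the zeros of the normal map [16]

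$$H(y):=M\Pi_{UK}y+y-\Pi_{UK}y+q .$$

Let $N$ denote their number.

Suppose first that $K$ is polyhedral. For a face $\mathcal F$, let $V_{\mathcal F}$ be its span and put $R_{\mathcal F}:=\mathcal F-(K^*\cap V_{\mathcal F}^\perp)$. The cones $R_{\mathcal F}$ cover $\mathbb R^n$ and have disjoint interiors, and $\Pi_K=P_{V_{\mathcal F}}$ on $R_{\mathcal F}$.

We compare the random problem with an *auxiliary experiment*. Draw a standard Gaussian vector $g$, let $\mathcal F$ be the face with $g\in R_{\mathcal F}$, and let $d$ be its dimension. Then draw a uniformly distributed subspace $V$ of dimension $d$. The law of $d$ is given by the intrinsic volumes of $K$. By [1, Theorem 6.1], there are absolute constants $c_0,C_0>0$ with

$$\mathbb P(|d/n-\delta|>\eta)\le C_0e^{-c_0\eta^2n}\qquad(0<\eta\le1). \tag{2}$$

Call $y$ *generic for* $V$ if $P_Vy\ne0$ unless $V=\{0\}$, and $P_{V^\perp}y\neq0$ unless $V=\mathbb R^n$. For such $y$, let $U_y$ be uniformly distributed on the orthogonal matrices that map $V_{\mathcal F}$ onto $V$ and send $P_{V_{\mathcal F}}g$ and $P_{V_{\mathcal F}^\perp}g$ to positive multiples of $P_Vy$ and $P_{V^\perp}y$.

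The next lemma is a rotational form of the sign-counting argument in [11,20].

**Lemma 1.** *Let $K$ be polyhedral. Assign measurably to each subspace $V$ a set $Z(V)$ which, for almost every $V$ of each dimension, is finite and consists of generic points. Then, for every measurable $\varphi\geq0$,*

$$\mathbb E\sum_{\mathcal F}\ \sum_{y\in Z(UV_{\mathcal F})\cap UR_{\mathcal F}}\varphi(y,U)=\mathbb E\sum_{y\in Z(V)}\varphi(y,U_y),$$

*where the right-hand side refers to the auxiliary experiment.*

*Proof.* Fix $\mathcal F$ and condition on the uniformly distributed subspace $V=UV_{\mathcal F}$. Then $U$ consists of two independent uniform isometries $V_{\mathcal F}\to V$ and $V_{\mathcal F}^\perp\to V^\perp$. For generic $y$, the components of $U^Ty$ in $V_{\mathcal F}$ and $V_{\mathcal F}^\perp$ therefore have independent uniform directions, as do those of $g$.

Membership in $R_{\mathcal F}$ depends only on these directions. Hence the event $y\in UR_{\mathcal F}$ has probability $\mathbb P(g\in R_{\mathcal F})$. Given this event, $U$ has the law of $U_y$ given $g\in R_{\mathcal F}$. Sum over $y$ and $\mathcal F$. □

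On $UR_{\mathcal F}$, the equation $H(y)=0$ reads

$$(MP_V+P_{V^\perp})y=-q,\qquad V=UV_{\mathcal F}.$$

For any subspace $V$, let $Z_0(V)$ be the solution set of this linear system. For fixed $V$ and almost every $q$, it is empty or consists of one generic point. By Fubini's theorem, Lemma 1 applies to $Z_0$ for almost every $q$.

An arbitrary closed convex cone $K$ is approximated by the polyhedral cones $K_j$ generated by the first $j$ terms of a dense sequence in $K$. We have $\Pi_{K_j}\to\Pi_K$ locally uniformly, so the numbers $\delta$ and $\kappa$ converge as well. Let $N_j$ be the number of solutions for $K_j$.

**Proposition 1.** *For every $M$, every closed convex cone $K$ and almost every $q$,*

$$\mathbb EN\le1\qquad\text{and}\qquad\mathbb P(N\ge1)=\lim_{j\to\infty}\mathbb P(N_j\ge1).$$

*If $K$ is polyhedral, then almost surely $H$ is affine and invertible near each of its zeros, so every solution is strongly regular.*

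*Proof.* Lemma 1 with $Z=Z_0$ and $\varphi=1$ gives $\mathbb EN_j\le1$.

Fix $U$. Since $H$ is Lipschitz, Rademacher's theorem and the area formula show that, for almost every $q$, the map $H$ has a nonsingular derivative at each zero. Such a zero is isolated and has local degree $\pm1$, so it persists under small uniform perturbations. By Fubini's theorem, for almost every $q$ we have $N\le\liminf N_j$ almost surely. Fatou's lemma gives $\mathbb EN\le1$ and $\mathbb P(N\ge1)\le\liminf\mathbb P(N_j\ge1)$.

Conversely, by Lemma 1, the probability that the normal map for $K_j$ has a zero of norm greater than $R$ is at most

$$\sum_{i=0}^n\mathbb P\big(Z_0(V_i)\text{ contains a point of norm}>R\big),$$

where $V_i$ is uniform of dimension $i$. This bound is independent of $j$ and tends to zero as $R\to\infty$. If there is a zero of norm at most $R$ for infinitely many $j$, then $H$ has a zero by compactness. Thus $\limsup\mathbb P(N_j\ge1)\le\mathbb P(N\ge1)$.

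For polyhedral $K$, the images under $H-q$ of the singular pieces and of the boundaries of all pieces are null sets. Another application of Fubini's theorem gives the last statement. □

## 3. Existence and Uniqueness

We first rewrite the problem so that condition (1) becomes a norm bound. Let $0<\delta<1$, let $J=\omega(M+\omega I)^{-1}$ exist, and put

$$\gamma:=\sqrt{\delta(1-\delta)},\quad C:=\frac{J-(1-\delta)I}{\gamma},\quad h(y):=\frac{\Pi_{UK}y-\delta y}{\gamma},\quad b:=-\frac{Jq}{1-\delta}.$$

**Lemma 2.** *The solutions of $\mathrm{LCP}(M,q,UK)$ correspond bijectively, through $x=\frac{1-\delta}{\delta\omega}\Pi_{UK}y$, to the solutions of*

$$y=Ch(y)+b. \tag{3}$$

*Proof.* Define $x$ as stated and put $w:=\Pi_{UK}y-y$. This parametrizes all complementary pairs. With $z:=\omega x+w$ we have $y=\omega x/(1-\delta)-z$ and $h(y)=\delta z/\gamma$. Therefore

$$y-Ch(y)-b=\frac{\omega x-J(z-q)}{1-\delta}=\frac{J(Mx+q-w)}{1-\delta}.\qquad\square$$

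Condition (1) says precisely that $\tau(C)=0$ and $|C|_2<1$. This centering of $C$ and $h$ is borrowed from orthogonal and vector approximate message passing [10,15]. An analogous mean-square stability condition appears in [4].

For free centered operators, the spectral radius of a product is the product of the $L^2$ norms [9]. We need a quantitative upper bound of this kind for matrices, with no outlying eigenvalues. Its proof uses the sequential conditioning technique of [2,15].

**Proposition 2.** *For each $\varepsilon\in(0,\frac12]$ there is $c>0$ with the following property. Let $1\le L\le c\sqrt n/\log n$, and let $C,\Sigma\in\mathbb R^{n\times n}$ satisfy*

$$\|C\|\le2L/\varepsilon,\quad\|\Sigma\|\le1/\varepsilon,\quad|C|_2\le1-\varepsilon,\quad|\Sigma|_2\le1+\varepsilon/2,\quad|\tau(C)|,|\tau(\Sigma)|\le c/L .$$

*Then $CU\Sigma U^T$ has spectral radius less than one with probability at least $1-e^{-cn/L^2}$.*

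*Proof.* Implied constants depend only on $\varepsilon$. Let $\eta>0$ be a small constant, to be chosen in terms of $\varepsilon$, and set

$$k:=\lceil(8/\varepsilon)\log n\rceil+1,\qquad t:=\eta\sqrt n/L .$$

We take $c\le\eta$ so small that $t\ge k$. A small $c$ also forces $n$ to be large. Fix a unit vector $v_0$ and put $v_j:=CU\Sigma U^Tv_{j-1}$.

*Step 1: revealing $U$.* We construct two orthonormal sequences, $a_1,g_1,a_2,g_2,\dots$ and $g_1',b_1,g_2',b_2,\dots$. For $j=1,\dots,k$, proceed as follows.

(i) Extend the first sequence by a vector $a_j$ so that its span contains $v_{j-1}$, and reveal $g_j':=U^Ta_j$. This determines $U^Tv_{j-1}$.

(ii) Extend the second sequence by a vector $b_j$ so that its span contains $\Sigma U^Tv_{j-1}$, and reveal $g_j:=Ub_j$. This determines $v_j$.

The vectors $a_j,b_j$ are chosen as functions of the data already revealed. By Haar invariance, each $g_j$ and each $g_j'$ is, given the past, uniform among the unit vectors orthogonal to its predecessors in its own sequence.

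Collect the vectors into $n\times k$ matrices $A,G,B,G'$, and put $T:=[G\ \ A]$ and $S:=[B\ \ G']$. Then $US=T$. For $j\le k-1$ the vector $v_j$ lies in the range of $T$, and for $1\le j\le k-1$,

$$T^Tv_j=(T^TCT)(S^T\Sigma S)\,T^Tv_{j-1}. \tag{4}$$

*Step 2: comparison with a Gaussian matrix.* Let $P_j$ project onto the orthogonal complement of the predecessors of $g_j$. We may write $g_j=P_j\zeta_j/\|P_j\zeta_j\|$, where $\zeta_j\sim\mathcal N(0,I/n)$ is independent of the past. Then

$$\|g_j-\zeta_j\|\le\big|1-\|\zeta_j\|\big|+2\|(I-P_j)\zeta_j\| .$$

Here $\mathbb E(1-\|\zeta_j\|)^2\le2/n$, and $n\sum_j\|(I-P_j)\zeta_j\|^2$ is chi-squared with at most $k^2$ degrees of freedom. Put $Y:=[\zeta_1\cdots\zeta_k]$. By Gaussian concentration, with probability at least $1-2e^{-t^2/2}$,

$$\|G-Y\|\le(4k+3t)/\sqrt n\le7\eta/L .$$

For a fixed matrix $X$, apply the Hanson–Wright inequality to $\alpha^TY^TXY\beta$ for all $\alpha,\beta$ in a $\frac14$-net of the unit sphere of $\mathbb R^k$. With probability at least $1-2e^{-t^2}$, this gives

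$$\|Y^TXY-\tau(X)I\|=O\big(|X|_2\,t/\sqrt n+\|X\|\,t^2/n\big).$$

Take $X=C$, $C^TC$ and $CC^T$; the last two have $|X|_2\le\|C\|\,|C|_2$. We obtain $\|CY\|,\|C^TY\|\le1-\varepsilon+O(\eta)$ and $\|Y^TCY\|=O(\eta/L)$. Since $G^TCG-Y^TCY=(G-Y)^TCG+Y^TC(G-Y)$, it follows that

$$\|CG\|,\ \|C^TG\|\le1-\varepsilon+O(\eta),\qquad\|G^TCG\|=O(\eta/L).$$

The same argument gives

$$\|\Sigma G'\|,\ \|\Sigma^TG'\|\le1+\varepsilon/2+O(\eta),\qquad\|G'^T\Sigma G'\|=O(\eta/L).$$

All these bounds hold outside an event of probability $O(e^{-t^2/2})$.

*Step 3: contraction.* By Step 2, the four $k\times k$ blocks of the product in (4) have norms at most

$$\begin{pmatrix}1-\varepsilon/2+O(\eta)&O(\eta/L)\\O(L)&1-\varepsilon/2+O(\eta)\end{pmatrix}.$$

Give $\mathbb R^k\times\mathbb R^k$ the norm $\max\{\|\xi_1\|,(\sqrt\eta/L)\|\xi_2\|\}$. The induced norm of the product is at most $1-\varepsilon/2+O(\sqrt\eta)$, which is at most $1-\varepsilon/4$ for small $\eta$. Thus

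$$\|v_{k-1}\|\le(2L/\sqrt\eta)(1-\varepsilon/4)^{k-1}\le1/n .$$

Apply this to each of the $n$ coordinate vectors $v_0$. Outside an event of probability $O(ne^{-t^2/2})$, the matrix $(CU\Sigma U^T)^{k-1}$ has Frobenius norm less than one. Since $n/L^2\ge(\log n)^2/c^2$, the prefactor is absorbed when $c$ is small. □

We can now prove the first half of the threshold.

**Theorem 1.** *For each $\varepsilon\in(0,\frac12]$ there is $c>0$ with the following property. Let $K$ be a closed convex cone with $\varepsilon\le\delta\le1-\varepsilon$, and let $1\le L\le c\sqrt n/\log n$. Suppose that, for some $\omega>0$, the matrix $J=\omega(M+\omega I)^{-1}$ exists and satisfies*

$$\|J\|\le L,\qquad|\tau(J)-(1-\delta)|\le c/L,\qquad\tau(J^TJ)\le1-\delta-\varepsilon .$$

*Then, for almost every $q$, the problem $\mathrm{LCP}(M,q,UK)$ has exactly one solution with probability at least $1-e^{-cn/L^2}$.*

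*Proof.* Proposition 1 gives $\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)\le\mathbb P(N=0)$. It therefore suffices to bound $\mathbb P(N=0)$. By the same proposition, after adjusting $\varepsilon$ and $c$, we may assume that $K$ is polyhedral.

We have $\varepsilon\le\gamma\le\frac12$. For $c\le\varepsilon/4$, the assumptions give

$$\|C\|\le\frac{2L}{\varepsilon},\qquad|\tau(C)|\le\frac{c}{\varepsilon L},\qquad|C|_2^2\le1-\frac{\varepsilon-2c}{\gamma^2}\le(1-\varepsilon)^2 .$$

For a subspace $V$ of dimension $d$, put $\Sigma_V:=(P_V-\delta I)/\gamma$. Then $\|\Sigma_V\|\le1/\varepsilon$ and

$$\tau(\Sigma_V)=\frac{d/n-\delta}{\gamma},\qquad|\Sigma_V|_2^2=1+\frac{(1-2\delta)(d/n-\delta)}{\gamma^2}.$$

Let $p$ be the probability, in the auxiliary experiment, that $C\Sigma_V$ has spectral radius at least one. By (2) and Proposition 2, $p=O(e^{-c'n/L^2})$ for some $c'=c'(\varepsilon)>0$.

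We use the homotopy

$$y=tCh(y)+b,\qquad0\le t\le1, \tag{5}$$

which for absolute value equations appears in [14]. On $UR_{\mathcal F}$ it reads $(I-tC\Sigma_V)y=b$ with $V=UV_{\mathcal F}$. For $R>\|b\|$, define

$$Z(V):=\{y:\ \|y\|=R,\ (I-tC\Sigma_V)y=b\text{ for some }t\in[0,1]\}.$$

Fix $V$. The matrix $I-tC\Sigma_V$ is singular for only finitely many $t$. Almost every $b$ lies outside its range at those values and is generic for $V$. For such $b$, the rational curve $y_V(t):=(I-tC\Sigma_V)^{-1}b$ is generic except at finitely many $t$, because $y_V(0)=b$. After clearing denominators, $\|y_V(t)\|^2=R^2$ is a nontrivial polynomial equation of degree at most $2n$. Thus, for all but finitely many $R$, the set $Z(V)$ consists of at most $2n$ generic points.

By Fubini's theorem, Lemma 1 applies for almost every $q$ and almost every $R>\|b\|$. It shows that (5) has a solution of norm $R$ with probability at most $2n\,\mathbb P(Z(V)\ne\emptyset)$. When there is no such solution, homotopy invariance of the degree gives a solution of (3) in the ball of radius $R$.

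If $C\Sigma_V$ has spectral radius less than one, then $y_V$ is bounded on $[0,1]$, so $Z(V)$ is empty for large $R$. Letting $R\to\infty$ gives $\mathbb P(N=0)\le2np$. The prefactor is again absorbed for small $c$. □

The restriction on $\|J\|$ is mild, since $\tau(J^TJ)\le1$ already implies $\|J\|\le\sqrt n$.

Theorem 1 also yields existence for mixed complementarity problems on any box $[l,u]$. As in [7], let $I_f$, $I_l$ and $I_u$ index the free variables, those with only a lower bound, and those with only an upper bound. The recession cone $K$ of the box has $\delta=(|I_f|+\frac12|I_l|+\frac12|I_u|)/n$.

**Corollary 1.** *Let this cone $K$ and a nonsingular matrix $M$ satisfy the assumptions of Theorem 1. With probability at least $1-e^{-cn/L^2}$, the mixed complementarity problem on $[l,u]$ is solvable for every continuous $F$ with $F(x)-U^TMUx=o(\|x\|)$ as $\|x\|\to\infty$ in $[l,u]$.*

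*Proof.* The matrix $M$ is not skew-symmetric, since otherwise $\tau(J^TJ)=\tau(J)$. We claim that its compression to almost every subspace of each dimension $d$ is nonsingular.

Assume this for $d-1$. Consider the $(d-1)$-dimensional subspaces $V_0$ that are orthogonal to $Mx$ for some $x$ with $x^TMx\ne0$. They form a nonempty set, which is open because $M$ is nonsingular. Choose such a $V_0$ with nonsingular compression. The compression to $V_0+\mathbb Rx$ is then block triangular and nonsingular. Since the determinant is a polynomial in a basis of the subspace, the claim follows.

Hence all principal minors of $U^TMU$ are almost surely nonzero. The positively homogeneous map $H_0(y):=U^TMU\Pi_Ky+y-\Pi_Ky$ then vanishes only at the origin. By Theorem 1 and Proposition 1, with the stated probability it has a regular value with exactly one preimage. Its degree is then $\pm1$.

The projection onto $[l,u]$ differs from $\Pi_K$ by a bounded function. The normal map of $F$ is therefore $H_0(y)+o(\|y\|)$, and so it has a zero. □

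## 4. Nonexistence

The bound $\mathbb EN\le1$ cannot show that solutions are rare. Instead, we show that a solution leaves a detectable trace on the vector $U\,\mathbb E\Pi_Kg$ unless a certain combination of $x$ and $w$ behaves like a uniformly random direction. That behaviour will force (1).

Since $\mathbb E\Pi_Kg=\mathbb E(\Pi_Kg-g)$, Jensen's inequality gives $\kappa\le\min\{\delta,1-\delta\}$. A lower bound on $\kappa$ therefore keeps $\delta$ away from $0$ and $1$.

**Proposition 3.** *For all $\varepsilon,\eta>0$ there is $c>0$ with the following property. Let $n\ge1/c$, let $K$ be polyhedral with $\kappa\ge\varepsilon/2$, and let $q$ be such that Lemma 1 applies to $Z_0$. Fix a matrix $B$ with $\|B\|\le1$. With probability at least $1-e^{-cn}$, every solution of $\mathrm{LCP}(M,q,UK)$ has $x\ne0$ and $w\ne0$, and the unit vector*

$$z:=\sqrt{1-\delta}\,\frac{x}{\|x\|}+\sqrt\delta\,\frac{w}{\|w\|} \tag{6}$$

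*satisfies $|z^TBz-\tau(B)|\le\eta$.*

*Proof.* After symmetrizing $B$ and subtracting $\tau(B)I$, we may assume that $B$ is symmetric, $\tau(B)=0$ and $\|B\|\le2$. Let $f$ be the unit vector in the direction of $\mathbb E\Pi_Kg$, and put $T(U):=(Uf)^TB(Uf)$. Since $Uf$ is uniform on the sphere, the event $|T(U)|>\varepsilon\eta$ has exponentially small probability.

Apply Lemma 1 to $Z_0$. Let $\varphi(y,U)$ indicate that $|T(U)|\le\varepsilon\eta$ while the pair $x=\Pi_{UK}y$, $w=x-y$ violates the conclusion. It suffices to show that, in the auxiliary experiment, the probability that $Z_0(V)=\{y\}$ and $\varphi(y,U_y)=1$ is exponentially small. In that experiment $x=P_Vy$ and $w=-P_{V^\perp}y$.

Below, $\approx$ means equality up to any prescribed constant error, outside an event of exponentially small probability. The rate depends only on that error and on $\varepsilon$.

By (2), $d/n\approx\delta$. In particular we may assume $0<d<n$, so that $x,w\ne0$. Let $u_1,u_2$ be the unit vectors in the directions of $\Pi_Kg$ and $\Pi_Kg-g$, and write

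$$f=\alpha u_1+\beta u_2+f_1+f_2,\qquad f_1\in V_{\mathcal F}\cap u_1^\perp,\quad f_2\in V_{\mathcal F}^\perp\cap u_2^\perp .$$

The functions $f^T\Pi_Kg$, $f^Tg$, $\|\Pi_Kg\|$ and $\|\Pi_Kg-g\|$ are 1-Lipschitz in $g$. Gaussian concentration gives $\alpha\approx\sqrt{\kappa/\delta}$ and $\beta\approx\sqrt{\kappa/(1-\delta)}$. Since $U_yu_1=x/\|x\|$ and $U_yu_2=w/\|w\|$, we obtain

$$U_y(\alpha u_1+\beta u_2)\approx(\sqrt\kappa/\gamma)\,z .$$

Given $d$, the number $\operatorname{tr}(BP_V)$ is a sum of $d$ terms $v^TBv$, each with $v$ uniform on the sphere. A union bound gives $\tau(BP_V)\approx0$, and hence also $\tau(BP_{V^\perp})\approx0$.

Given $g$ and $V$, the vectors $U_yf_1$ and $U_yf_2$ are independent. They are uniform on spheres of radius at most one in $V\cap x^\perp$ and $V^\perp\cap w^\perp$. These spaces have dimensions proportional to $n$, and the normalized trace of $B$ on each is $\approx0$. By concentration on the sphere, every term of $T(U_y)$ that involves $f_1$ or $f_2$ is $\approx0$. Consequently,

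$$T(U_y)\approx(\kappa/\gamma^2)\,z^TBz .$$

Prescribe the error $\varepsilon\eta$ here. Since $\kappa/\gamma^2\ge2\varepsilon$, the inequality $|T(U_y)|\le\varepsilon\eta$ then implies $|z^TBz|\le\eta$. □

We say that $M$ is *$\varepsilon$-far from* (1) if there are no $\omega>0$ and $M'$ with $\operatorname{rank}(M'-M)\le\varepsilon n$ such that $J=\omega(M'+\omega I)^{-1}$ exists and satisfies

$$\|J\|\le4/\varepsilon,\qquad|\tau(J)-(1-\delta)|\le\varepsilon,\qquad\tau(J^TJ)\le1-\delta+\varepsilon . \tag{7}$$

The second half of the threshold needs no further assumption on the matrix.

**Theorem 2.** *For each $\varepsilon\in(0,\frac12]$ there is $c>0$ with the following property. Let $n\ge1/c$, let $K$ be a closed convex cone with $\kappa\ge\varepsilon$, and let $M$ be $\varepsilon$-far from (1). Then, for almost every $q$, the problem $\mathrm{LCP}(M,q,UK)$ has a solution with probability at most $e^{-cn}$.*

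*Proof.* By Proposition 1, we may take $K$ polyhedral, provided that we use only $\kappa\ge\varepsilon/2$ and derive the last two inequalities of (7) with $\varepsilon/2$ in place of $\varepsilon$. Put $L:=4/\varepsilon$, let $\eta>0$ be small in terms of $\varepsilon$, and assume $n\ge1/\eta$. Define

$$\hat q:=q/\|q\|,\qquad\tilde M:=(I-\hat q\hat q^T)M .$$

*Step 1: a finite set of parameters.* Let $\tilde M=\sum_i\sigma_ia_ib_i^T$ be a singular value decomposition. The graph of $\tilde M/\omega$ has the orthonormal basis $(b_i\cos\theta_i,\,a_i\sin\theta_i)$, where $\theta_i=\arctan(\sigma_i/\omega)$. All $\theta_i$ are nonincreasing in $\omega$, and their sum lies in $[0,n\pi/2]$.

Hence there is a set $\Omega\subset(0,\infty)$ of at most $2n/\eta+1$ points such that every $\omega_0>0$ has some $\omega\in\Omega$ with $\max_i|\theta_i(\omega)-\theta_i(\omega_0)|\le\eta$. Every point of norm at most one in the graph of $\tilde M/\omega_0$ is then within $\eta$ of the graph of $\tilde M/\omega$.

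*Step 2: the test matrices.* For $\omega\in\Omega$, let $A:=I+\tilde M/\omega$. Obtain $A'$ by raising all singular values of $A$ below $1/L$ to $1/L$. Let $Q$ project onto the span of the corresponding right singular vectors, and put $J:=(A')^{-1}$. Then

$$\|J\|\le L,\qquad\tau(J^TJ)\ge L^2\tau(Q),\qquad JA=I-E,\quad\text{where }E=QE,\ \ 0\preceq E\preceq I .$$

Apply Proposition 3 to $J/L$, $J^TJ/L^2$, $Q$, and the rank-one projectors onto $J\hat q$ and $J^TJ\hat q$. Over all $\omega\in\Omega$, there are $O(n/\eta)$ matrices. All conclusions therefore hold simultaneously outside an event of exponentially small probability. We show that no solution exists when they hold.

*Step 3: a solution forces (7).* Suppose that $(x,w)$ is a solution. Let $\xi$ and $\zeta$ be the two summands of $z$ in (6). Since $(I-\hat q\hat q^T)w=\tilde Mx$, there is $\omega_0>0$ with

$$\zeta=\tilde M\xi/\omega_0+s\hat q,\qquad s:=\hat q^T\zeta\in[-1,1].$$

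The point $(\xi,\tilde M\xi/\omega_0)$ has norm at most one. Step 1 gives $\omega\in\Omega$ and $\xi'$ such that

$$\|\xi'-\xi\|\le\eta,\qquad\|A\xi'-(z-s\hat q)\|\le2\eta .$$

In what follows, implied constants depend only on $\varepsilon$. The rank-one tests show that $z^TJ\hat q$ and $z^TJ^TJ\hat q$ are $O(\sqrt\eta)$. Therefore

$$\tau(J^TJ)-O(\sqrt\eta)\le\|J(z-s\hat q)\|^2\le\|(I-E)\xi'\|^2+O(\eta)\le1-\delta+O(\eta).$$

For small $\eta$ this gives $\tau(J^TJ)\le1-\delta+\varepsilon/2\le1$. Hence $\tau(Q)\le L^{-2}$ and $\|Qz\|\le1/L+\sqrt\eta$.

Complementarity gives $z^T\xi=1-\delta$. Thus

$$1-\delta=z^TJA\xi'+(Qz)^TE\xi'+O(\eta)=\tau(J)+(Qz)^TE\xi'+O(\sqrt\eta).$$

It follows that $|\tau(J)-(1-\delta)|\le1/L+O(\sqrt\eta)\le\varepsilon/2$.

Finally, $J$ is the resolvent of $M':=\omega(A'-I)$, and $\operatorname{rank}(M'-M)\le1+n/L^2\le\varepsilon n$ for large $n$. This contradicts the assumption on $M$. □

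Some condition like $\kappa\ge\varepsilon$ is necessary: a subspace has $\kappa=0$, and the problem is then a square linear system. Theorems 1 and 2 leave undecided the matrices that lie within the margins, and those whose resolvent violates the assumptions of Theorem 1 only through a small fraction of large singular values.

## 5. A Pivoting Algorithm

Let $K$ be a product of half-lines $\mathbb R_+$, indexed by $I_l$, and lines. Put $m:=|I_l|$, and order the variables so that $|I_l\cap\{1,\dots,j\}|$ is within one of $jm/n$ for every $j$.

The method works with $\hat C:=U^TCU$ and $\hat b:=U^Tb$. These are computed from $\omega$ and the data of $\mathrm{LCP}(U^TMU,U^Tq,K)$. In the spirit of [20,21], it switches on the columns of $\hat C$ one at a time.

For $s\in\{\pm1\}^{I_l}$, let $\Sigma_s$ be diagonal, with $i$th entry $-\delta/\gamma$ if $i\in I_l$ and $s_i=-1$, and $(1-\delta)/\gamma$ otherwise. For $\theta\in[0,n]$, let $\Lambda_\theta$ be diagonal with entries $\min\{\max\{\theta-i+1,0\},1\}$. Define

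$$A_s(\theta):=I-\hat C\Lambda_\theta\Sigma_s,\qquad y_s(\theta):=A_s(\theta)^{-1}\hat b .$$

**Algorithm 1** *(Columnwise Pivoting)*

*(S.0) (Initialization)* Set $\theta:=0$ and $s_i:=\operatorname{sign}\hat b_i$ for $i\in I_l$.

*(S.1) (Ratio Test)* If $\det A_s(\theta)\le0$, stop with failure. Otherwise increase $\theta$ to the next value at which the determinant vanishes, a component $i\in I_l$ of $y_s(\theta)$ vanishes, or $\theta=n$.

*(S.2) (Termination)* If the determinant vanishes, stop with failure. If $\theta=n$, return $x:=\frac{1-\delta}{\delta\omega}\Pi_Ky_s(n)$.

*(S.3) (Pivot)* Replace $s_i$ by $-s_i$ and go to (S.1).

On $[j-1,j]$, only column $j$ of $A_s(\theta)$ varies, and it does so affinely. The determinant and all numerators in Cramer's rule are therefore affine in $\theta$. With rank-one updates, each pivot and each passage to a new interval costs $O(n^2)$ arithmetic operations.

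**Theorem 3.** *Let $K$ be as above and let the assumptions of Theorem 1 hold, with $c=c(\varepsilon)$ sufficiently small. For almost every $q$, Algorithm 1 makes at most $(n+1)^2$ pivots in expectation, and it solves $\mathrm{LCP}(U^TMU,U^Tq,K)$ with probability at least $1-e^{-cn/L^2}$.*

*Proof.* By a dimension count, almost every $\hat b$ has the following property: wherever $y_s(\theta)$ is defined, at most one component vanishes, and none vanishes at a rational $\theta$. By Fubini's theorem, we may assume this. Each component then has at most one zero per unit interval, and it changes sign there.

A pivot in position $i$ does not change the current point $y_s(\theta)$. It also does not change the Cramer numerator of component $i$. If the new determinant is positive, that component therefore has the new sign $s_i$ just after the pivot. Thus $y_s(\theta)$ has sign vector $s$ on $I_l$ between pivots. By Lemma 2, a returned point is a solution.

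For each $s$, split the intervals $(j-1,j)$ at the zeros of the determinant and of the components in $I_l$, omitting intervals on which the determinant vanishes identically. This gives at most $n(n+2)$ pieces. Call a piece *active* if $y_s$ has sign vector $s$ on it. Call $s$ *bad* if $\det A_s(j)\le0$ for some integer $j$.

Let $D$ be diagonal, with independent random signs on $I_l$ and ones elsewhere. Replacing $U$ by $UD$ preserves its law. It replaces $A_s$ by $DA_sD$ and $y_s$ by $Dy_s$, so it preserves the pieces and the bad sign vectors. Each piece becomes active with probability $2^{-m}$. Summing over $s$, the expected number of active pieces is at most $(n+1)^2$. Every pivot ends a different active piece, which proves the first claim.

Failure requires an active piece whose sign vector is bad or differs from a bad one in a single position. By the same averaging, its probability is at most $(n+1)^3\,\mathbb P(s\text{ is bad})$, where $s$ is uniform and independent of $U$.

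The ordering of the variables gives $|\mathbb E\operatorname{tr}(\Lambda_j\Sigma_s)|\le1/(2\gamma)$. Moreover, $|\Lambda_j\Sigma_s|_2\le|\Sigma_s|_2$ and $\mathbb E|\Sigma_s|_2^2=1$. By Hoeffding's inequality, $\Sigma=\Lambda_j\Sigma_s$ satisfies the assumptions of Proposition 2 except with probability $O(e^{-c'n/L^2})$. If $\hat C\Lambda_j\Sigma_s$ has spectral radius less than one, then $\det A_s(j)>0$. A union bound over $j$ completes the proof, with the polynomial factors absorbed as before. □

## 6. Explicit Thresholds

To evaluate the criterion, we pass to a limit. Let $M_n$ be matrices of uniformly bounded norm. Suppose that the normalized trace of every word in $M_n,M_n^T$ converges to the trace of the same word in $M_\infty,M_\infty^*$. Here $M_\infty$ belongs to a von Neumann algebra with a faithful normal tracial state $\tau$.

**Lemma 3.** *Suppose that $M_\infty$ is injective and $\delta(K_n)\to\delta\in(0,1)$. Suppose also that there is no $\omega>0$ for which $J_\infty=\omega(M_\infty+\omega)^{-1}$ exists in $L^2(\tau)$ and satisfies $\tau(J_\infty^*J_\infty)\le\tau(J_\infty)=1-\delta$. Then $M_n$ is $\varepsilon$-far from (1) for all sufficiently small $\varepsilon$ and large $n$.*

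*Proof.* Otherwise, along a subsequence, there are $\omega_n\to\omega\in[0,\infty]$ and invertible $J_n$ with $\tau(J_n)\to1-\delta$ and $|J_n|_2^2\le1-\delta+o(1)$, such that $J_n^{-1}$ differs from $A_n:=I+M_n/\omega_n$ by a matrix of rank $o(n)$.

Put $r_\eta(A):=A^T(AA^T+\eta^2I)^{-1}$. This matrix has norm at most $1/(2\eta)$, and a rank-$k$ change of $A$ changes it by rank at most $3k$. For $s>0$ we have $0\le1/s-s/(s^2+\eta^2)\le\eta/(2s^2)$. Consequently,

$$\limsup|\tau(r_\eta(A_n))-(1-\delta)|\le\eta/2,\qquad\limsup|r_\eta(A_n)|_2^2\le1-\delta . \tag{8}$$

If $\omega=\infty$, then $\tau(r_\eta(A_n))\to1/(1+\eta^2)$. If $\omega=0$, injectivity of $M_\infty$ shows that the fraction of singular values of $A_n$ in any bounded interval tends to zero, so $\tau(r_\eta(A_n))\to0$. Both cases contradict (8) for small $\eta$.

Thus $0<\omega<\infty$, and (8) passes to $A_\infty:=1+M_\infty/\omega$. For large $n$, at most $t^2n$ singular values of $J_n^{-1}$ lie below $t$. Hence $A_\infty$ is injective. Letting $\eta\to0$ shows that $A_\infty^{-1}$ has the properties that were excluded. □

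We apply this to Gaussian data and a fixed cone. Let $G$ have independent $\mathcal N(0,1/n)$ entries, and put

$$W_n:=G\cos\psi+G^T\sin\psi,\qquad\rho:=\sin2\psi .$$

The values $\rho=1$, $0$ and $-1$ give symmetric, independent and skew-symmetric entries.

**Theorem 4.** *Let $K_n\subseteq\mathbb R^n$ be closed convex cones with $\delta(K_n)\to\delta\in(0,1)$. Let $\sigma>0$, and let $q$ be standard Gaussian and independent of $G$. With probability tending to one, $\mathrm{LCP}(I+\sigma W_n,q,K_n)$ has*

*(a) exactly one solution if $\sigma(1+\rho)\sqrt\delta<1$;*

*(b) no solution if $\sigma(1+\rho)\sqrt\delta>1$ and $\liminf\kappa(K_n)>0$.*

*Proof.* The law of $(W_n,q)$ is invariant under orthogonal changes of basis. We may therefore rotate $K_n$ at random and condition on $W_n$.

Almost surely, normalized traces and norms of all polynomials in $G,G^T$ converge to those of a circular operator [18]. We realize that operator as $\ell(e_1)+\ell(e_2)^*$, where $\ell$ denotes left creation on the full Fock space over $\mathbb C^2$. This space is $L^2(\tau)$, with vacuum vector $\mathbf 1$. The limit of $W_n$ is

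$$W=\ell(u)+\ell(v)^*,\qquad u=(\cos\psi,\sin\psi),\quad v=(\sin\psi,\cos\psi),\quad u^Tv=\rho .$$

Note that $\mu\mapsto\delta/\mu+\rho\mu$ decreases strictly from $\infty$ to $(1+\rho)\sqrt\delta$ on $(0,\sqrt\delta]$.

(a) Choose $\mu\in(0,\sqrt\delta)$ with $\delta/\mu+\rho\mu=1/\sigma$, and put $\omega:=(1-\delta)\sigma/\mu$. Then $\lambda:=(1+\omega)/\sigma$ equals $1/\mu+\rho\mu$, and

$$\mu(\lambda+W)=(1+\mu\ell(v)^*)(1+\mu\ell(u)).$$

Thus $\lambda+W$ has a bounded inverse, which maps $\mathbf 1$ to $\mu\sum_{k\geq0}(-\mu)^ku^{\otimes k}$. The resolvent $J_\infty=(\omega/\sigma)(\lambda+W)^{-1}$ therefore satisfies

$$\tau(J_\infty)=1-\delta,\qquad\tau(J_\infty^*J_\infty)=\frac{(1-\delta)^2}{1-\mu^2}<1-\delta .$$

By convergence of norms, the matrix resolvents are eventually bounded and can be approximated uniformly by polynomials. Their traces thus converge to these values, and Theorem 1 applies with a constant $L$.

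(b) The operator $1+\sigma W$ is injective, because a nonconstant self-adjoint polynomial in free semicircular operators has no atoms [19]. Suppose that some $\omega>0$ has the properties excluded in Lemma 3. Put $\lambda:=(1+\omega)/\sigma$ and $\xi:=(\lambda+W)^{-1}\in L^2(\tau)$. Then

$$(\lambda+W)\xi=\mathbf 1,\qquad\mu:=\tau(\xi)=(1-\delta)\sigma/\omega>0 .$$

Let $r_i$ be right annihilation of $e_i$. It commutes with $\ell(v)^*$, and $r_i\ell(u)-\ell(u)r_i$ is $u_i$ times the projector onto $\mathbf 1$. Applying $r_i$ to the equation gives $(\lambda+W)(r_i\xi+u_i\mu\xi)=0$. Hence $r_i\xi=-u_i\mu\xi$.

It follows that $\|\xi\|^2=\mu^2+\mu^2\|\xi\|^2$, and that the degree-one part of $\xi$ is $-\mu^2u$. The first fact and $\tau(J_\infty^*J_\infty)\le1-\delta$ give $\mu\le\sqrt\delta$. The second, inserted in the vacuum component of the equation, gives $\lambda\mu-\rho\mu^2=1$. Therefore

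$$1/\sigma=\delta/\mu+\rho\mu\ge(1+\rho)\sqrt\delta ,$$

a contradiction. Lemma 3 and Theorem 2 now apply. □

For the orthant, the threshold is $\sigma=\sqrt2/(1+\rho)$, whereas monotonicity is lost at $\sigma=1/\sqrt{2(1+\rho)}$.

Our last example shows that solvability need not be monotone in the spectrum. Let $K=\mathbb R^n_+$ with $n$ divisible by four. Let $M$ be symmetric, with $3n/4$ eigenvalues equal to $1$ and $n/4$ equal to a fixed number $-a<0$. The equation $\tau(J)=\frac12$ becomes

$$2\omega^2-(1+a)\omega+2a=0 .$$

If $7-4\sqrt3<a<7+4\sqrt3$, it has no real root. By Lemma 3 and Theorem 2, for almost every $q$ a solution exists only with exponentially small probability.

If $a$ lies outside the closed interval, there are two simple positive roots on the same side of the pole $\omega=a$. At one of them $\frac{d}{d\omega}\tau(J)>0$. For symmetric $M$ we have $\tau(J)-\tau(J^TJ)=\omega\frac{d}{d\omega}\tau(J)$, so (1) holds at that root. Making the negative eigenvalues more negative thus restores solvability.

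For $a=15$, for instance, $\omega=3$ gives $\tau(J)=\frac12$ and $\tau(J^TJ)=\frac7{16}$. With high probability, every diagonal entry of $U^TMU$ is close to $-3$, so this matrix is far from $P_0$. Nevertheless, by Corollary 1, with high probability its LCP is solvable for every constant term.
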